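# Estimating an SU(d) operation at the Heisenberg limit, one particle at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entangled state of $N$ particles and a joint measurement allow an operation $U\in SU(d)$ to be estimated with risk of order $1/N^2$. We determine the best risk when the particles must be measured separately. For separable measurements, and for adaptive von Neumann measurements of single particles, it is asymptotically $C/N^2$, where $dC$ is the first Dirichlet eigenvalue of an explicit convex set of density matrices. For qubits, the best constant under local operations and classical communication is exactly $16$, against $\pi^2$ for joint measurements, and separable measurements lie strictly in between. Joint measurements are strictly better in every dimension, but only by a factor $1+O(\log d/\sqrt d)$.

## I. Introduction

How much of the precision offered by entangled probes survives if we can only measure them one by one?

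An unknown $U\in SU(d)$ acts once on each of $N$ particles, and we estimate it from the output state. For $d=2$ this is the transmission of a reference frame, and the optimal risk in fidelity is asymptotically $\pi^2/N^2$ [2–4]. Kahn [1] proved that $1/N^2$ is the optimal rate for every $d$, and that no ancilla is needed. Building on [5], Yoshida, Yoshida and Murao [6] bounded the constant from above by a Dirichlet eigenvalue. They proved equality for $d\le3$ and conjectured it in general. The dependence on $d$ has also been optimized in diamond distance [7, 8].

All the known optimal constants rely on a joint measurement of the $N$ particles. In state estimation, the cost of forgoing such measurements is a classical subject, governed by the inequality of Gill and Massar [9, 10]. That inequality concerns Fisher information, which does not give the right constant at rate $1/N^2$ even for one phase [16].

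Less is known for entangled probes. Local operations and classical communication (LOCC) saturate the Cramér–Rao bound for one parameter of a pure state [11]. For many repetitions of an $SU(d)$ experiment, LOCC between the ancilla and the block of probes can be optimal [12]. Frames can be aligned without joint measurements if the spins travel back and forth [13], and single-qubit measurements on cluster states give Heisenberg scaling for a phase [14]. We know of no sharp constant for $SU(d)$ under separate measurements, even for $d=2$.

In this article we obtain such constants. For qubits they are:

| Measurement | $\lim N^2\times$ optimal risk |
|---|---|
| collective (known) | $\pi^2\approx9.87$ |
| separable | $\approx15.76$, given by (6.1) |
| LOCC, any number of rounds | $16$ |
| adaptive von Neumann, no ancilla | $16$ |

We determine the separable and von Neumann constants for all $d$, and show that both approach the collective one, in ratio, as $d\to\infty$. For $d\ge3$ the LOCC constant is only bracketed between these two. The collective constant serves as our benchmark, and comes out of the same proof.

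The mechanism is as follows. Write the input as a superposition of branches, labelled by their mean one-particle state $\mathbf 1/d+\xi$. Under $U=e^{iH/N}$, the branch $\xi$ acquires the phase $e^{i\operatorname{Tr}\xi H}$. So $\xi$ and $H$ are Fourier conjugate, and the risk is the energy of a particle confined to the set of usable $\xi$. This is familiar for commuting generators [15, 16]. A separate measurement must not reveal $\xi$, much as the environment must not in error-corrected metrology [17], and this shrinks the usable set. A qubit measured along an axis leaves the equatorial disc. The average of these discs is a ball of radius $\pi/4$, and $\pi^2/(\pi/4)^2=16$.

Section II sets up the problem. Section III reduces lower bounds to an operator inequality, which Section IV proves for each class of measurements. Section V constructs the estimators. Section VI evaluates the constants and collects the results in Theorem VI.4.

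## II. The problem and three convex bodies

Let $\mathfrak h$ be the space of traceless Hermitian $d\times d$ matrices, of dimension $p=d^2-1$. It carries the product $\langle A,B\rangle=\operatorname{Tr}AB$ and its norm $|\cdot|$. The operator norm is $\|\cdot\|$. We write $P_m=|m\rangle\langle m|$ for a unit vector $m$. The measures $dm$ and $dW$ are the invariant probabilities on pure states and on $U(d)$.

As in [1], the cost is
$$\Delta(U,V)=1-|\operatorname{Tr}U^*V|^2/d^2 .$$
Let $\operatorname{dist}(U,V)$ be the least $|H|$ such that $V=Ue^{iH}$ up to a phase. This is the bi-invariant Riemannian distance on unitaries modulo phase. We have $\Delta\le\operatorname{dist}^2/d$, with ratio tending to $1$ at short distance. The map $H\mapsto e^{iH}$ is $1$-Lipschitz, and bi-Lipschitz with constants $1+o(1)$ on balls shrinking to $0$.

A procedure consists of a state of the $N$ particles and a finite-dimensional ancilla, a finite POVM $(E_\omega)$ measured after $U^{\otimes N}\otimes\mathbf 1$, and estimates $\hat U_\omega$. The input state is never restricted. We consider four nested classes of POVMs, in which the ancilla counts as one more party.

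- **col:** all POVMs.
- **sep:** every element is a sum of positive product operators.
- **LOCC:** local operations and classical communication, with any finite number of rounds, which may depend on $N$.
- **vN:** LOCC in which each particle is measured once, in an orthonormal basis. The order and the bases may depend on earlier outcomes.

For a class $\mathcal C$, let $R_B(N,\mathcal C)$ be the optimal risk under the Haar prior, and $R_P(N,\mathcal C)\ge R_B(N,\mathcal C)$ the optimal worst-case risk.

Refining a POVM while keeping the estimates does not change the risk. So we may take separable elements of the form $P_{m_1}\otimes\dots\otimes P_{m_N}\otimes A$ with $A\ge0$. Likewise, we may describe an LOCC measurement by a finite tree of positive product operators. The root is $\mathbf 1$ and the leaves are the $E_\omega$. The children of a node differ from it in one tensor factor and sum to it.

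We now define three convex bodies in $\mathfrak h$. Each is the closure of the set of $\rho-\mathbf 1/d$, for the following density matrices $\rho$.

- $\Omega_{\rm col}$: all $\rho$.
- $\Omega_{\rm sep}$: those $\rho$ for which some bounded measurable field of $d\times d$ matrices $T(m)$ satisfies
$$T(m)\ge0,\qquad\langle m|T(m)|m\rangle=1,\qquad\int P_m\otimes T(m)\,dm=\mathbf 1\otimes\rho.\tag{2.1}$$
- $\Omega_{\rm vN}$: the averages $\rho=\int\rho(W)\,dW$, where $\rho(W)$ is a density matrix whose diagonal entries in the basis $(W|x\rangle)_x$ all equal $1/d$.

All three are invariant under unitary conjugation. We write $h_{\mathcal C}(K)=\max_{\xi\in\Omega_{\mathcal C}}\langle\xi,K\rangle$. In particular,
$$h_{\rm vN}(K)=\int h_0(W^*KW)\,dW,\qquad h_0(A)=\max\{\operatorname{Tr}\rho A:\rho\ge0,\ \rho_{xx}=1/d\ \ \forall x\}.\tag{2.2}$$

We have $\Omega_{\rm vN}\subset\Omega_{\rm sep}$. Indeed, take for $T(m)$ the conditional expectation of $d\,\rho(W)$ given $W|x\rangle=m$, with $x$ uniform.

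Let $D_W(Y)$ be the diagonal part of $Y$ in the basis $W$. For $Y\in\mathfrak h$ we have $\int D_W(Y)\,dW=Y/(d+1)$. Choosing $\rho(W)=\mathbf 1/d+Y-D_W(Y)$ with $\|Y\|\le1/(2d)$ shows that
$$\{\xi\in\mathfrak h:\|\xi\|\le1/(2d+2)\}\subset\Omega_{\rm vN}.\tag{2.3}$$
So $0$ is interior to the three bodies.

For a convex body $\Omega$, let $\lambda(\Omega)$ be the first Dirichlet eigenvalue of $-\nabla^2$. It decreases strictly under strict inclusion, and $\lambda(t\Omega)=t^{-2}\lambda(\Omega)$. We shall use the following result.

**Theorem II.1** (Brascamp and Lieb [19, §6]). *The positive first Dirichlet eigenfunction of a convex body is log-concave. For convex bodies $A,B$ and $t\in[0,1]$,*
$$\lambda\big((1-t)A+tB\big)\le(1-t)\lambda(A)+t\lambda(B).$$

## III. Why the risk cannot be less than an eigenvalue

Let $\Omega$ be an invariant convex body, with $0$ in its interior and support function $h$. We say that $\Omega$ *confines* a class $\mathcal C$ if the following holds.

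For all $K_1,\dots,K_J\in\mathfrak h$ and $\varepsilon>0$, there are unitaries $V_1,\dots,V_L$ and $s_0>0$ such that every POVM of $\mathcal C$, for every $N$, has a refinement $(E_\omega)$ and real numbers $y_\omega(j,l)$ satisfying
$$\frac1L\sum_l y_\omega(j,l)\le h(K_j)+\varepsilon,\tag{3.1}$$
$$\sum_\omega e^{-sNy_\omega(j,l)}E_\omega\le\big(e^{-sK_{jl}}\big)^{\otimes N}\otimes\mathbf 1\qquad(0<s<s_0),\tag{3.2}$$
where $K_{jl}=V_lK_jV_l^*$.

**Proposition III.1.** *If $\Omega$ confines $\mathcal C$, then $\liminf N^2R_B(N,\mathcal C)\ge\lambda(\Omega)/d$.*

*Proof.* **A window for each outcome.** Fix $\eta>0$ and put $\lambda_0=\lambda(\Omega)/(1+\eta)^2$. Choose unit vectors $K_j$ such that, for all small $\varepsilon$,
$$\{\xi:\langle\xi,K_j\rangle\le h(K_j)+3\varepsilon\ \ \forall j\}\subset(1+\eta)\Omega .$$
Define
$$Q_\omega=\{\xi:\langle\xi,K_{jl}\rangle\le y_\omega(j,l)+\varepsilon\ \ \forall j,l\},$$
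and let $Q'_\omega$ be its closed $\varepsilon$-neighbourhood. By (3.1), the Minkowski average of the sets $V_l^*Q'_\omega V_l$ lies in $(1+\eta)\Omega$. These sets are congruent, so Theorem II.1 gives $\lambda(Q'_\omega)\ge\lambda_0$ whenever $Q_\omega$ is nonempty.

**An uncertainty relation.** We use the convention $f(H)=(2\pi)^{-p/2}\int\hat f(\xi)e^{i\langle\xi,H\rangle}d\xi$. Fix an even Schwartz function $0\le\chi\le1$, with $\chi(0)=1$ and $\hat\chi$ supported in the unit ball. Put $\chi_\varepsilon=\chi(\varepsilon\,\cdot)$. For constants $c_0,c_1$ depending only on $\chi$, the bounded function $w(H)=\min(|H|^2,c_0/\varepsilon^2)$ satisfies
$$|H|^2\chi_\varepsilon^2\le w,\qquad1-\chi_\varepsilon^2\le c_1\varepsilon^2w.$$

Let $f\in L^2$ be vector-valued with $\hat f$ supported in $Q_\omega$, and let $a\in\mathfrak h$. The transform of $\chi_\varepsilon(\cdot-a)f$ is smooth and supported in $Q'_\omega$. By Plancherel's theorem and the variational definition of $\lambda$,
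$$\int|H-a|^2\chi_\varepsilon(H-a)^2|f|^2\ge\lambda_0\int\chi_\varepsilon(H-a)^2|f|^2 .$$
Therefore
$$\int w(H-a)|f(H)|^2\,dH\ge\frac{\lambda_0}{1+c_1\varepsilon^2\lambda_0}\int|f|^2.\tag{3.3}$$

**Reduction to a local prior.** Let $g^2$ be the centred Gaussian density on $\mathfrak h$ with covariance $R^2\,\mathrm{Id}$. If $U_0$ is Haar distributed and $H$ has density $g^2$, then $e^{iH/N}U_0$ is Haar distributed. Conditionally on $U_0$, we absorb $U_0$ into the input and the estimates. So it suffices to bound the risk for $U=e^{iH/N}$, uniformly over procedures. By linearity we may take a pure input $\psi$. Put
$$f_\omega(H)=g(H)\,E_\omega^{1/2}\big(e^{iH/N}\big)^{\otimes N}\psi,\qquad\text{so that}\quad\sum_\omega\int|f_\omega|^2=1 .$$

If $\operatorname{dist}(\mathbf 1,\hat U_\omega)\le2/\sqrt N$, write $\hat U_\omega=e^{ia_\omega/N}$ up to a phase, with $|a_\omega|\le2\sqrt N$. Otherwise take any $a_\omega$. In both cases
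$$dN^2\Delta(e^{iH/N},\hat U_\omega)\ge(1-o(1))\,w(H-a_\omega)\qquad\text{for }|H|\le\sqrt N .$$
Since $w$ is bounded, $dN^2$ times the risk is at least
$$\sum_\omega\int w(H-a_\omega)|f_\omega|^2\,dH-o(1).\tag{3.4}$$

**The spectrum lies in the window.** Fix $j,l$ and abbreviate $K=K_{jl}$, $y_\omega=y_\omega(j,l)$. Each $f_\omega$ is entire, with Gaussian decay along real directions. Moreover $|g(H-iRK)|^2=e^{1/2}g(H)^2$. Plancherel's theorem and (3.2) with $s=2R/N$ give
$$
\begin{aligned}
\sum_\omega\int e^{2R(\langle\xi,K\rangle-y_\omega)}|\hat f_\omega|^2d\xi
&=\sum_\omega e^{-2Ry_\omega}\int|f_\omega(H-iRK)|^2dH\\
&\le e^{1/2}\int g(H)^2\,\big\|e^{-RK/N}e^{(iH+RK)/N}\big\|^{2N}dH .
\end{aligned}
$$
The last power is at most $e^{4R}$, and tends to $1$ for each $H$. By dominated convergence and Markov's inequality,
$$\sum_\omega\int_{Q_\omega^c}|\hat f_\omega|^2\le JL\,e^{1/2-2R\varepsilon}+o(1).\tag{3.5}$$

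Split each $\hat f_\omega$ into its parts inside and outside $Q_\omega$. Apply (3.3) to the first part and (3.5) to the second. Combine them by the triangle inequality for the weighted norm in (3.4). Letting $N\to\infty$, then $R\to\infty$, then $\varepsilon\to0$ and $\eta\to0$ proves the claim. ∎

## IV. The operator inequality for each class

Below, the $V_l$ are chosen with empirical measure close to Haar measure. By compactness, averages over $l$ then approximate the integrals of any given bounded equicontinuous family of functions, uniformly. We also use that
$$e^{-s(z+\varepsilon)}\le1-sz\le e^{-sz}$$
for bounded $z$ and small $s>0$. Fixed multiples of $\varepsilon$ in (3.1) are harmless.

**Proposition IV.1.** *The body $\Omega_{\mathcal C}$ confines $\mathcal C$, for $\mathcal C={\rm col},{\rm sep},{\rm vN}$.*

*Proof.* For col, take $L=1$, $V_1=\mathbf 1$, and let $y_\omega(j,1)$ be the largest eigenvalue of $K_j$.

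**Separable measurements.** Given $K$, we first find a real-linear map $\mathcal L$ on Hermitian matrices and a continuous function $\varphi$ such that
$$\mathcal L(\mathbf 1)=K,\qquad\mathcal L(P_m)\le\varphi(m)P_m,\qquad\int\varphi\,dm\le h_{\rm sep}(K)+d\varepsilon.\tag{4.1}$$

Call a bounded field $T$ *admissible* if it satisfies the first two conditions of (2.1). The matrices $\int P_m\otimes T(m)\,dm$ with $T$ admissible form a convex set $\mathcal A$. The field $T\equiv\mathbf 1$ gives a relative interior point of $\mathcal A$, because $(1+t)\mathbf 1-tT$ is admissible for any admissible $T$ and small $t>0$. This point belongs to the subspace $\{\mathbf 1\otimes B\}$.

If a subspace meets the relative interior of a convex set, any linear functional on the subspace has a linear extension whose supremum on the set equals its supremum on the intersection [20, Cor. 16.4.1]. Extend $\mathbf 1\otimes B\mapsto\operatorname{Tr}KB$ in this way, and write the extension as $A\otimes B\mapsto\operatorname{Tr}\mathcal L_0(A)B$. Then $\mathcal L_0(\mathbf 1)=K$ and
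$$\int\operatorname{Tr}\big(\mathcal L_0(P_m)T(m)\big)\,dm\le h_{\rm sep}(K)\qquad\text{for all admissible }T.\tag{4.2}$$
We may add to $T$ any bounded positive field supported on $m^\perp$. Hence the compression of $\mathcal L_0(P_m)$ to $m^\perp$ is nonpositive almost everywhere, and so everywhere by continuity.

Put $\mathcal L(A)=\mathcal L_0(A)-\varepsilon(\operatorname{Tr}A)\mathbf 1+d\varepsilon A$. Then $\mathcal L(\mathbf 1)=K$, and on $\mathbb Cm\oplus m^\perp$,
$$\mathcal L(P_m)=\begin{pmatrix}\alpha&b^*\\b&-G\end{pmatrix},\qquad G\ge\varepsilon .$$
The function $\varphi=\alpha+b^*G^{-1}b$ is continuous, and $\mathcal L(P_m)\le\varphi(m)P_m$. Also $\varphi(m)=\langle t|\mathcal L(P_m)|t\rangle$ for $t=m+G^{-1}b$. Applying (4.2) to $T=|t\rangle\langle t|$ completes the proof of (4.1).

Now let $E_\omega=P_{m_1}\otimes\dots\otimes P_{m_N}\otimes A_\omega$. For small $s$,
$$(\mathrm{id}-s\mathcal L)(P_m)\ge e^{-s(\varphi(m)+\varepsilon)}P_m\ge0 .$$
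Apply the linear map $(\mathrm{id}-s\mathcal L)^{\otimes N}\otimes\mathrm{id}$ to the identity $\sum E_\omega=\mathbf 1$. Tensor products preserve the order on positive matrices, so
$$\sum_\omega e^{-s\sum_i(\varphi(m_i)+\varepsilon)}E_\omega\le(\mathbf 1-sK)^{\otimes N}\otimes\mathbf 1\le(e^{-sK})^{\otimes N}\otimes\mathbf 1 .$$
For $K_{jl}$, use the map associated with $K_j$, conjugated by $V_l$. This gives (3.2) with
$$y_\omega(j,l)=\varepsilon+\frac1N\sum_i\varphi_j(V_l^*m_i).$$
Averaging over $l$ gives (3.1).

**Von Neumann measurements.** Semidefinite duality gives
$$h_0(A)=\min\Big\{\frac1d\sum_x\varphi_x:\operatorname{diag}(\varphi)\ge A\Big\}.$$
Add $\varepsilon/2$ to a minimizer for each $W$ and glue with a partition of unity. We obtain continuous functions $\varphi_x(W)$, $x\in\mathbb Z_d$, such that
$$\sum_x\varphi_x(W)\,W|x\rangle\langle x|W^*\ge K,\qquad\frac1d\sum_x\varphi_x(W)\le h_0(W^*KW)+\varepsilon .$$
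Replace $\varphi_x(W)$ by $d^{-1}\sum_k\varphi_{x-k}(WS^k)$, where $S$ is the cyclic shift. The first inequality is preserved, and now $\int\varphi_x\,dW\le h_{\rm vN}(K)+\varepsilon$ for each $x$. For small $s$,
$$\sum_xe^{-s(\varphi_x(W)+\varepsilon)}W|x\rangle\langle x|W^*\le e^{-sK}.$$

At each node of the tree, replace the factor of every unmeasured particle by $e^{-sK}$. Multiply the projector of every measured particle by its weight $e^{-s(\varphi_x(W)+\varepsilon)}$. The children of a node then sum to at most the node, so the leaves sum to at most the root. For $K_{jl}$ this is (3.2), with
$$y_\omega(j,l)=\varepsilon+\frac1N\sum_i\varphi_{j,x_i}(V_l^*W_i),$$
where $W_i$ and $x_i$ are the basis and outcome of particle $i$. Averaging over $l$ gives (3.1). ∎

For $d=2$, the states with uniform diagonal along an axis $u$ form the equatorial disc of the Bloch ball. So (2.2) reads
$$h_{\rm vN}(k\cdot\sigma)=\int_{S^2}|k\times u|\,du=\frac\pi4|k|.\tag{4.3}$$
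We now show that weak measurements and many rounds cannot improve on this.

**Proposition IV.2.** *For $d=2$, the body $\Omega_{\rm vN}$ confines* LOCC.

*Proof.* By homogeneity take $K=k\cdot\sigma$ with $|k|=1$. Fix a small $\delta>0$. Write the nodes as positive multiples of $\bigotimes_i(\mathbf 1+r_i\cdot\sigma)\otimes A$. A step on a particle splits its vector $r$ into vectors $r_x$, with weights $q_x$ satisfying $\sum q_x=1$ and $\sum q_xr_x=r$. After appending final measurements, every $r_i$ ends on the unit sphere.

We can arrange that each $r_i$ first leaves the open ball of radius $\delta$ at a point $r_i^*$ with $|r_i^*|=\delta$. Such interpolation goes back to [18]. Given a step from $|r|<\delta$, let $t_x$ be the largest number in $(0,1]$ for which $r'_x=r+t_x(r_x-r)$ has norm at most $\delta$. Replace the step by two:

1. Go to $r'_x$ with weight proportional to $q_x/t_x$.
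2. From $r'_x$, go to $r_x$ with weight $t_x$, and to each $r_y$ with weight $(1-t_x)q_y$.

Both steps preserve the mean, and the total weight of $r_y$ is $q_y$. So the new tree refines the POVM.

Put $\kappa=(\pi/4+\delta)(1+2\delta)/(1-2\delta)$. For $|r|\le\delta$, define
$$F(r)=\Big(1-\frac{s\,k\cdot r}{\delta^2}\Big)(\mathbf 1+r\cdot\sigma)+s\Big(1-\frac{|r|^2}{\delta^2}\Big)(\kappa\mathbf 1-k\cdot\sigma).$$
For small $s$ we have $1-2\delta\le F\le1+2\delta$. The function $F$ is a polynomial of degree two in $r$. With $v_x=r_x-r$,
$$\sum_xq_xF(r_x)-F(r)=\frac s{\delta^2}\sum_xq_x\Big[\big(|v_x|^2k-(k\cdot v_x)v_x\big)\cdot\sigma-\kappa|v_x|^2\Big].$$
The vector in the inner parentheses has length $|v_x|\,|k\times v_x|$. Hence $\sum_xq_xF(r_x)\le e^{sb}F(r)$, where
$$b=\frac1{\delta^2}\sum_xq_x\Big(\frac{|v_x|\,|k\times v_x|}{1-2\delta}-\frac{\kappa|v_x|^2}{1+2\delta}\Big).$$

Modify each node as follows. Until particle $i$ reaches $r_i^*$, replace its factor by $F(r_i)$. From then on, use $(1-s\,k\cdot r_i^*/\delta^2)(\mathbf 1+r_i\cdot\sigma)$, which agrees with $F$ at $r_i^*$. Finally multiply the node by $e^{-sB}$, where $B$ is the sum of the numbers $b$ over all earlier steps that started before the corresponding $r_i^*$ was reached.

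All factors are positive, and the children of each node sum to at most the node. At the root, $F(0)\le e^{s\kappa}e^{-sK}$. This proves (3.2) with
$$y_\omega=\kappa+\delta+\frac1N\Big(B_\omega+\sum_i\frac{k\cdot r_i^*}{\delta^2}\Big).$$

The refined tree does not depend on $k$. Choose the $V_l$ so that, for each $j$, the rotated vectors $k_l$ satisfy
$$\Big|\frac1L\sum_lk_l\Big|\le\delta^2,\qquad\frac1L\sum_l|k_l\times u|\le\frac\pi4+\delta\quad\text{for all unit }u .$$
By the choice of $\kappa$, each $b$ has nonpositive average over $l$. So the average of $y_\omega$ is at most $\kappa+2\delta=\pi/4+O(\delta)$, which is (3.1). ∎

## V. Construction of the estimators and proof of their efficiency

In this section $\mathcal C$ is col, sep or vN. We first build branches that the measurement does not tell apart.

**Lemma V.1.** *Let $\Xi$ be a finite subset of the interior of $\Omega_{\mathcal C}$, and let $\eta>0$. For large $N$ there are unit vectors $\psi_\xi$, $\xi\in\Xi$, of the particles and an ancilla, with the following properties.*

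*(i)* $\big\|(e^{iH/N})^{\otimes N}\psi_\xi-e^{i\langle\xi,H\rangle}\psi_\xi\big\|\le\eta+O(|H|/\sqrt N)$.

*(ii) Adjoin to the ancilla a register $\mathbb C^\Xi$, and put $\mathcal J|\xi\rangle=\psi_\xi\otimes|\xi\rangle$. For every finite POVM $(M_a)$ on $\mathbb C^\Xi$ there is a POVM $(M'_a)$ in $\mathcal C$ with $\mathcal J^*M'_a\mathcal J=M_a$.*

*For* vN*, the ancilla has dimension independent of $N$ and is measured last.*

*Proof.* Let $\bar H$ be the average of $H$ over the $N$ particles, so that $(e^{iH/N})^{\otimes N}=e^{i\bar H}$. For any vector $\gamma$,
$$\|(e^{i\bar H}-e^{i\langle\xi,H\rangle})\gamma\|^2\le|H|^2\langle\gamma|\Gamma_\xi|\gamma\rangle,\qquad\Gamma_\xi=\sum_n(\bar H_n-\langle\xi,H_n\rangle)^2,\tag{5.1}$$
where $(H_n)$ is an orthonormal basis of $\mathfrak h$. In a product state with mean marginal $\mathbf 1/d+\xi+O(1/N)$, the expectation of $\Gamma_\xi$ is $O(1/N)$.

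**Collective and separable measurements.** Put $\rho=\mathbf 1/d+\xi$, which is invertible. Take $\psi_\xi=\phi_\xi^{\otimes N}$, where $\phi_\xi=\sum_x\rho^{1/2}|x\rangle\otimes|x\rangle$. Then (i) follows from (5.1). For col, (ii) is immediate.

For sep, take $T$ as in (2.1) and put $S_\xi(m)=(\rho^{-1/2}T(m)\rho^{-1/2})^{\mathsf T}$. Then
$$\int P_m\otimes S_\xi(m)\,dm=\mathbf 1,\qquad\langle\phi_\xi|P_m\otimes S_\xi(m)|\phi_\xi\rangle=1 .$$
By the first identity, the product operators
$$\langle m_1|\otimes\dots\otimes\langle m_N|\otimes\Big(\sum_\xi\bigotimes_iS_\xi(m_i)^{1/2}\otimes|\xi\rangle\langle\xi|\Big)$$
are the Kraus operators of an instrument, with outcome $\mathbf m=(m_1,\dots,m_N)$. By the second, each of them sends $\mathcal J|\xi\rangle$ to $w_\xi(\mathbf m)\otimes|\xi\rangle$, with $w_\xi(\mathbf m)$ a unit vector. This defines an isometry $\mathcal J_{\mathbf m}$ from $\mathbb C^\Xi$ into the ancilla.

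Now measure $\mathcal J_{\mathbf m}M_a\mathcal J_{\mathbf m}^*$ on the ancilla, completed arbitrarily to a POVM. The resulting $M'_a$ are integrals of positive product operators, hence separable. They satisfy (ii).

**Von Neumann measurements.** By (2.2), a finite average of the sets of states with uniform diagonal approximates $\Omega_{\rm vN}+\mathbf 1/d$. So there are bases $W_1,\dots,W_L$, and states $\rho_l(\xi)$ with uniform diagonal in $W_l$, such that $L^{-1}\sum_l\rho_l(\xi)=\mathbf 1/d+\xi$ for all $\xi\in\Xi$.

Assign the indices $l$ to the particles cyclically. Let $\varrho_\xi$ be the corresponding product state, and $(|\mathbf x\rangle)$ the corresponding product basis. Then $\langle\mathbf x|\varrho_\xi|\mathbf x\rangle=d^{-N}$.

A true purification of $\varrho_\xi$ would need a large ancilla, so we use a random substitute. Let $z_1,\dots,z_n$ be independent standard complex Gaussian vectors in $(\mathbb C^d)^{\otimes N}$. Put
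$$\gamma=\frac1{\sqrt n}\sum_{j=1}^n\varrho_\xi^{1/2}z_j\otimes|j\rangle,\qquad\psi_\xi=d^{-N/2}\sum_{\mathbf x}|\mathbf x\rangle\otimes\frac{\langle\mathbf x|\gamma\rangle}{\|\langle\mathbf x|\gamma\rangle\|}.$$
The variable $X=d^N\|\langle\mathbf x|\gamma\rangle\|^2$ is a mean of $n$ independent standard exponential variables. Hence
$$\mathbb E\|\psi_\xi-\gamma\|^2=\mathbb E(\sqrt X-1)^2\le\mathbb E(X-1)^2=1/n .$$
Also $\mathbb E\langle\gamma|\Gamma_\xi|\gamma\rangle=\operatorname{Tr}\varrho_\xi\Gamma_\xi=O(1/N)$. Some realization satisfies both bounds up to a factor $3$. With $n\ge12/\eta^2$, (5.1) gives (i).

Measuring the particles in the basis $(|\mathbf x\rangle)$ yields a uniform outcome in every branch. It therefore maps $\mathbb C^\Xi$ isometrically into the ancilla, and (ii) follows as before. ∎

To remove the ancilla we use measurement-based computation [21], in the following form. For each $q$ there is an isometry from $q$ qubits into some number $n_0$ of qubits with this property: for every $q$-qubit unitary, applying it and measuring in the computational basis can be simulated exactly by adaptive single-qubit von Neumann measurements on the image. The isometry attaches a cluster state, and does not depend on the unitary.

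**Lemma V.2.** *Let $\varepsilon,R>0$. For large $N$ there is a procedure in $\mathcal C$ whose output $\hat H$ satisfies $|\hat H|\le R$ and, when $U=e^{iH/N}$,*
$$\sup_{|H|\le R}\mathbb E|\hat H-H|^2\le\lambda(\Omega_{\mathcal C})+\varepsilon .$$
*For* vN *it uses no ancilla.*

*Proof.* Take a smooth function $u$, compactly supported in the interior of $\Omega_{\mathcal C}$, with $\int u^2=1$ and $\int|\nabla u|^2\le\lambda(\Omega_{\mathcal C})+\varepsilon/2$. Its inverse Fourier transform satisfies $\int|z|^2|\check u(z)|^2dz=\int|\nabla u|^2$.

Let $\Xi=(2\pi/\Theta)\mathbb Z^p\cap\operatorname{supp}u$, and let $c(\xi)\propto u(\xi)$ be a unit vector of $\mathbb C^\Xi$. Put
$$c_H=\sum_\xi c(\xi)e^{i\langle\xi,H\rangle}|\xi\rangle,\qquad e_z=\sum_\xi e^{i\langle\xi,z\rangle}|\xi\rangle .$$
Measure $c_H$ with the POVM $\Theta^{-p}|e_z\rangle\langle e_z|\,dz$ on $[-\Theta/2,\Theta/2]^p$. The outcome has density
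$$\Theta^{-p}\Big|\sum_\xi c(\xi)e^{i\langle\xi,H-z\rangle}\Big|^2 .$$
As $\Theta\to\infty$, these Riemann sums converge locally uniformly to $|\check u(H-z)|^2$. Both are probability densities, so the convergence holds in $L^1$, uniformly for $|H|\le R$.

Project $z$ onto the ball of radius $R$, which does not increase the error, and round it to a fine finite net of that ball. The loss is now bounded by $4R^2$. For a large fixed $\Theta$, we obtain a finite POVM with mean square error at most $\lambda(\Omega_{\mathcal C})+3\varepsilon/4$ on $c_H$.

Send in $\mathcal Jc_0$. By Lemma V.1(i), the output is within $\eta+o(1)$ of $\mathcal Jc_H$. By (ii), the POVM can be simulated in $\mathcal C$. A small enough $\eta$ gives the stated bound.

For vN, the ancilla and the Naimark dilation of its final measurement fit in a fixed number $q$ of qubits. Encode them by the above isometry into two-dimensional subspaces of $n_0$ of the particles, and use the other $N-n_0$ as before. Since $n_0$ is fixed, the action of $U$ on these particles and the change in particle number alter the state by $O(1/N)$. ∎

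Next we localize $U$. We use the usual doubling scheme [7, 22], noting that only the measurement needs to be adapted.

**Lemma V.3.** *With $n$ particles and no ancilla, some* vN *procedure has $\sup_U\mathbb E\operatorname{dist}(U,\hat U)^4=O(n^{-4})$.*

*Proof.* Fix an integer $R$ with $R^2\ge144(\lambda(\Omega_{\rm vN})+1)$. Apply Lemma V.2 with $\varepsilon=1$ to a block of $Rk$ particles, where $k\ge k_0$ is large enough. Given a current estimate $U'$, rotate all measurement bases by $U'$ and output $U'e^{i\hat H/(Rk)}$. The input state does not depend on $U'$.

The output is always within $1/k$ of $U'$. If $\operatorname{dist}(U,U')\le1/k$, then by Chebyshev's inequality it is within $1/(6k)$ of $U$ with probability at least $3/4$.

Repeat this on $\nu$ blocks. Keep an output lying within $1/(3k)$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, the error is then at most $1/(2k)$, except with probability $e^{-\nu/8}$.

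Run this step successively for $k_j=2^jk_0$ and $\nu_j=32(J-j+1)$, with $j=0,\dots,J$. Initialize by ordinary tomography on $O(J+1)$ unentangled particles, which has error at most $1/k_0$ except with probability $e^{-4(J+1)}$. In total we use $O(k_J)$ particles.

If the first failure occurs at step $j$, the final error is at most $3/k_j$. So the fourth moment of the error is at most
$$(2k_J)^{-4}+\sum_je^{-4(J-j+1)}(3/k_j)^4+O(e^{-4J})=O(k_J^{-4}),$$
since $e^4>16$. Take $J$ as large as $n$ allows. ∎

**Proposition V.4.** *We have $\limsup N^2R_P(N,\mathcal C)\le\lambda(\Omega_{\mathcal C})/d$. For* vN *no ancilla is needed.*

*Proof.* Spend $\lfloor\eta N\rfloor$ particles on Lemma V.3 to get an estimate $U'$. Let $N'$ be the number of particles left, and write $U=U'e^{iH/N'}$ up to a phase, with $|H|$ minimal. Then $\mathbb E|H|^4=O(\eta^{-4})$.

Apply Lemma V.2 to the remaining particles, with the measurement rotated by $U'$, and output $\hat U=U'e^{i\hat H/N'}$. The overall measurement is in $\mathcal C$. Since $|\hat H|\le R$,
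$$dN'^2\,\mathbb E\Delta(U,\hat U)\le\mathbb E|\hat H-H|^2\le\lambda(\Omega_{\mathcal C})+\varepsilon+4\,\mathbb E\big[|H|^2\mathbf 1_{|H|>R}\big].$$
The last term is $O(\eta^{-4}R^{-2})$. Let $N\to\infty$, then $R\to\infty$, then $\varepsilon,\eta\to0$. ∎

## VI. Comparison of the constants and main theorem

**Lemma VI.1.** *Every $\xi\in\Omega_{\rm sep}$ satisfies $|\xi|^2\le(d-1)/(d+1)$. In particular $\Omega_{\rm sep}\ne\Omega_{\rm col}$.*

*Proof.* In (2.1), write $T(m)m=m+z$ with $z\perp m$. Positivity gives $\operatorname{Tr}T\ge1+|z|^2$. Taking the trace in (2.1) gives $\int\operatorname{Tr}T=d$, so $\int|z|^2\le d-1$.

Applying $A\otimes B\mapsto BA$ to (2.1) gives $\xi=\int|z\rangle\langle m|\,dm$. By the Cauchy–Schwarz inequality, for $K\in\mathfrak h$,
$$\langle\xi,K\rangle^2\le(d-1)\int\big(\langle m|K^2|m\rangle-\langle m|K|m\rangle^2\big)dm=\frac{d-1}{d+1}|K|^2 .$$
Pure states have $|\xi|^2=(d-1)/d$, which is larger. ∎

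For $d=2$, each body is a ball $\{n\cdot\sigma/2:|n|\le r\}$, and $\lambda/2=\pi^2/r^2$. We have $r_{\rm col}=1$, and $r_{\rm vN}=\pi/4$ by (4.3).

**Lemma VI.2.** *For $d=2$,*
$$r_{\rm sep}=\frac\pi4+\min_Q\frac18\int_{-1}^1\frac{\big((1+2\beta c)\sqrt{1-c^2}-2Q(c)\big)^2}{Q(c)}\,dc,\tag{6.1}$$
*where $Q(c)=a+bc+\beta c^2$ ranges over the nonzero polynomials that are nonnegative on $[-1,1]$. Moreover $\pi/4<r_{\rm sep}\le\sqrt{2/3}$.*

*Proof.* Identify $m$ with its Bloch vector. The admissible fields are
$$T=\frac{1+\tau}2\mathbf 1+\Big(\frac{1-\tau}2m+z\Big)\cdot\sigma,\qquad z\perp m,\quad|z|^2\le\tau .$$
The last condition of (2.1) says that
$$\int\tau m=0,\qquad\int m\otimes\big((1-\tau)m+2z\big)=0,$$
and that $\rho$ has Bloch vector $n=\int z$.

We maximize $n_3$. By convexity we may average over the orthogonal maps fixing the third axis. Then $\tau$ depends only on $c=m_3$, and $z$ is $\zeta(c)$ times the unit tangent vector pointing north. With $c$ uniform on $[-1,1]$, we must maximize $\mathbb E[\zeta\sqrt{1-c^2}]$ subject to $\tau\ge\zeta^2$ and
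$$\mathbb E[1-\tau]=0,\qquad\mathbb E[-c\tau]=0,\qquad\mathbb E\big[c^2(1-\tau)+2c\zeta\sqrt{1-c^2}\big]=0 .$$

The point $(\zeta,\tau)=(0,1)$ is strictly feasible. So, as in Section IV, there is no duality gap and the dual minimum is attained. With multipliers $a,b,\beta$, the Lagrangian is
$$\mathbb E\big[Q+(1+2\beta c)\zeta\sqrt{1-c^2}-Q\tau\big].$$
Its supremum is infinite unless $Q$ is as stated. In that case it equals
$$\mathbb E\Big[Q+\frac{(1+2\beta c)^2(1-c^2)}{4Q}\Big].$$
Completing the square and using $\mathbb E[(1+2\beta c)\sqrt{1-c^2}]=\pi/4$ gives (6.1).

The minimum in (6.1) is attained, and it is positive because $\sqrt{1-c^2}$ is not a rational function. The upper bound is Lemma VI.1. ∎

Numerically, the minimum is reached near $(a,b,\beta)=(0.49,-0.17,-0.29)$, with $r_{\rm sep}\approx0.7914$. No proof depends on this value.

**Lemma VI.3.** *As $d\to\infty$, $\lambda(\Omega_{\rm vN})\le\big(1+O(\log d/\sqrt d)\big)\lambda(\Omega_{\rm col})$.*

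*Proof.* We show that the ground state of $\Omega_{\rm col}$ has much of its mass on very mixed states, and that these states almost belong to $\Omega_{\rm vN}$.

View the normalized positive ground state $u$ as a function of $\rho$. It is invariant and log-concave. So, as a function of the eigenvalues $\mu_i$ of $\rho$, it satisfies $(\mu_i-\mu_j)(\partial_iu-\partial_ju)\le0$. The vector field $Z(\rho)=\rho^2-(\operatorname{Tr}\rho^2)\rho$ is tangent to the trace-one hyperplane, where
$$\operatorname{div}Z=2d-(d^2+1)\operatorname{Tr}\rho^2,\qquad Z\cdot\nabla u=\sum_{i<j}\mu_i\mu_j(\mu_i-\mu_j)(\partial_iu-\partial_ju)\le0 .$$
Integration by parts gives $\int u^2\operatorname{div}Z\ge0$, hence $\int u^2\operatorname{Tr}\rho^2<2/d$. So at least half the mass of $u^2$ lies in $\{|\rho|\le2/\sqrt d\}$.

Let $\Omega'$ be the part of $\Omega_{\rm col}$ where $|\rho|\le3/\sqrt d$. Take a $\sqrt d$-Lipschitz cutoff $\chi$, equal to $1$ for $|\rho|\le2/\sqrt d$ and to $0$ outside $\Omega'$. The identity
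$$\int|\nabla(\chi u)|^2=\lambda(\Omega_{\rm col})\int\chi^2u^2+\int|\nabla\chi|^2u^2$$
gives $\lambda(\Omega')\le\lambda(\Omega_{\rm col})+d$. Since $\Omega_{\rm col}$ lies in a cube of side $2$, we have $\lambda(\Omega_{\rm col})\ge p\pi^2/4$. Thus
$$\lambda(\Omega')\le(1+O(1/d))\,\lambda(\Omega_{\rm col}).\tag{6.2}$$

Now take $\xi=\rho-\mathbf 1/d\in\Omega'$. For uniform $m$, the variable $\langle m|\rho|m\rangle$ has the law of $\sum\mu_ie_i/\sum e_i$, with independent standard exponential variables $e_i$. This ratio is independent of $\sum e_i$. With $t=\sqrt d/6$ we have $t\mu_i\le1/2$, and Jensen's inequality gives
$$\mathbb E\,e^{td\langle m|\rho|m\rangle}\le\prod_i(1-t\mu_i)^{-1}\le e^{t+t^2|\rho|^2}\le e^{t+1/4}.$$
Put $\varepsilon=24\log d/\sqrt d$. By Markov's inequality and a union bound, $D_W(\rho)\le(1+\varepsilon)/d$ outside a set $\mathcal B$ of bases of measure at most $2d^{-3}$.

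For $W\notin\mathcal B$, the matrix
$$\rho(W)=\frac{\mathbf 1}d+\frac{\rho-D_W(\rho)}{1+\varepsilon}$$
is a state with uniform diagonal in $W$. For $W\in\mathcal B$, take $\rho(W)=\mathbf 1/d$. Averaging over $W$ gives
$$\frac d{d+1}\,\xi\in(1+\varepsilon)\Omega_{\rm vN}+Y,\qquad Y=\int_{\mathcal B}(\rho-D_W(\rho))\,dW .$$
Here $\|Y\|\le2d^{-3}$, so $Y\in O(d^{-2})\,\Omega_{\rm vN}$ by (2.3). Therefore $\Omega'\subset(1+O(\varepsilon))\Omega_{\rm vN}$, and (6.2) concludes the proof. ∎

Propositions III.1, IV.1, IV.2 and V.4, together with these three lemmas, prove our result.

**Theorem VI.4.** *Let $d\ge2$.*

*(a) For $\mathcal C={\rm col},{\rm sep},{\rm vN}$,*
$$\lim_{N\to\infty}N^2R_B(N,\mathcal C)=\lim_{N\to\infty}N^2R_P(N,\mathcal C)=C_{\mathcal C}:=\frac{\lambda(\Omega_{\mathcal C})}d .$$
*The lower bounds allow any ancilla. The constant $C_{\rm vN}$ is attained without one.*

*(b) The constants satisfy*
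$$C_{\rm col}<C_{\rm sep}\le C_{\rm vN}\le\Big(1+O\Big(\frac{\log d}{\sqrt d}\Big)\Big)C_{\rm col}.$$
*All limit points of $N^2R_B(N,{\rm LOCC})$ and $N^2R_P(N,{\rm LOCC})$ lie in $[C_{\rm sep},C_{\rm vN}]$.*

*(c) For $d=2$,*
$$\lim_{N\to\infty}N^2R_B(N,{\rm LOCC})=\lim_{N\to\infty}N^2R_P(N,{\rm LOCC})=C_{\rm vN}=16,$$
*whereas $C_{\rm col}=\pi^2$ and $C_{\rm sep}=\pi^2/r_{\rm sep}^2\in[3\pi^2/2,\,16)$, with $r_{\rm sep}$ given by (6.1).*

Multiplying an invariant function by the Vandermonde determinant of the eigenvalues identifies $\lambda(\Omega_{\rm col})$ with the first Dirichlet eigenvalue of the ordered simplex. So the benchmark $C_{\rm col}$ agrees with the expression in [6].

## VII. Conclusion

The $1/N^2$ rate for $SU(d)$ needs entanglement at the input only. One state, prepared in advance and read one particle at a time, achieves it. Giving up joint measurements costs a constant factor, which is exactly $16/\pi^2$ for a reference frame and tends to $1$ in high dimension. For qubits, separable measurements keep a strict advantage over LOCC at leading order, however many rounds are allowed.

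We have not determined the exact LOCC constant for $d\ge3$. Our separable scheme also uses an ancilla, and we do not know whether it can be removed.
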